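# Characterization of the Uniformly Convergent Linear Multistep Projection Methods for Monotone Lipschitz Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Liao asked whether variational inequalities admit multistep methods like those for ordinary differential equations. We answer this question for linear multistep projection methods with fixed coefficients and a sufficiently small constant stepsize, applied to mappings that are monotone and Lipschitz continuous on the whole space. The steps and residuals of such a method tend to zero, uniformly over all dimensions, convex sets, and mappings, if and only if two conditions on its coefficients hold. One comes from the plane rotation. The other is a multiplier condition caused by the projection, and it replaces the classical root condition. When both hold, the iterates converge to a solution, and the worst-case residual of the last iterate has exact order $k^{-1/(2m)}$, where the integer $m$ is computed from the coefficients. In particular, the projected Adams–Bashforth methods of orders $3,4,7,8,\ldots$ converge. The six-step backward differentiation formula converges for the rotation in the plane, but can cycle when the rotation is restricted to a square.

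**Key Words.** Monotone variational inequalities, multistep methods, projection methods, multipliers, last-iterate convergence.

## 1. Introduction

Given a nonempty closed convex set $\Omega\subset R^n$ and a monotone mapping $F:R^n\to R^n$, we seek $u^*\in\Omega$ with

$$(\mathrm{VI}(\Omega,F))\qquad \langle F(u^*),u-u^*\rangle\ge0,\qquad\forall u\in\Omega. \tag{1}$$

He and Liao (Ref. 1) interpreted the basic projection method, the proximal point method, and the extragradient method (Ref. 2) as explicit, implicit, and prediction-correction one-step schemes. They closed by asking whether multistep schemes also exist for (1). We study the direct analogue of a linear $p$-step formula,

$$(\mathrm{MM})\qquad u^k=P_\Omega\Big[\sum_{j=1}^p a_ju^{k-j}-\beta\sum_{j=0}^p b_jF(u^{k-j})\Big],\qquad k\ge p, \tag{2}$$

with $\beta>0$, starting values $u^0,\ldots,u^{p-1}\in\Omega$, and real coefficients satisfying

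$$\sum a_j=1,\qquad \sum b_j=1,\qquad A:=\sum ja_j>0. \tag{3}$$

The two equalities make the solutions of (1) stationary and fix the scale of $\beta$. The inequality holds for every zero-stable formula. If $b_0=0$, the method is explicit and needs one projection and one new value of $F$ per step.

Our main result, Theorem 6.2, characterizes the methods (2) that converge uniformly for small stepsizes and gives their exact rate. There are just two obstructions. The first is the rotation in Example 3.1 of Ref. 1. The second appears already for $F=0$ and is due to the convex set alone. If both are absent, no combination of a nonlinear $F$ with a convex set can cause failure, or even a worse order of convergence than the rotations give.

Particular methods with memory are known to converge, among them Popov's method (Ref. 3), the forward-reflected-backward method (Ref. 4), and inertial proximal methods (Ref. 5). For constrained problems, the last-iterate rate $O(k^{-1/2})$ was proved for the extragradient and optimistic gradient methods with computer-aided Lyapunov functions (Refs. 6–7). Stationary linear methods cannot improve on this rate (Ref. 8). For the reflected gradient method and affine mappings, the rotation determines the stepsize threshold (Ref. 9). These upper bounds treat one method or one small family at a time.

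General nonlinear stability results for multistep formulas go back to Dahlquist (Ref. 10), whose theorem covers A-stable, hence implicit, formulas. We use the multiplier technique of Zames and Falb (Ref. 11) and of Nevanlinna and Odeh (Ref. 12). Frequency-domain methods have been applied to strongly monotone problems (Ref. 13) and to projected methods for strongly convex minimization (Ref. 14). The idea that the dual of a multiplier test yields a high-dimensional counterexample appears in Ref. 15, and polygonal cycles are used in Ref. 16.

The difficulty here is that, without strong monotonicity, the frequency inequality degenerates at frequency zero, possibly to high order. We construct a multiplier that is adapted to the projection at high frequencies and to $F$ at low frequencies. The mismatch is absorbed by an inequality involving several points of the graph of $F$.

Section 2 contains two lemmas, and Section 3 introduces the two conditions. Their necessity is proved in Sections 4 and 5, and their sufficiency in Section 6. Section 7 treats classical formulas, and Section 8 concludes.

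We always assume that $F$ is monotone and $L$-Lipschitz on all of $R^n$, and that the solution set $\Omega^*$ is nonempty. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the coefficients in (2).

## 2. Preliminaries

Let $N_\Omega(u)$ be the normal cone of $\Omega$ at $u$, and let

$$e(u,\beta):=u-P_\Omega[u-\beta F(u)]$$

be the usual residual. If $v\in N_\Omega(u)$, then $u=P_\Omega[u+v]$, and hence

$$\|e(u,\beta)\|\le\|\beta F(u)+v\|. \tag{4}$$

We let $z$ act on sequences by $(zy)^k=y^{k-1}$, and we put $\Delta=1-z$. An absolutely convergent series in $z$ and $z^{-1}$ with real coefficients acts on bounded two-sided sequences. We identify it with the corresponding function on the circle $z=e^{i\omega}$. Its adjoint is the complex conjugate function.

For real numbers $\lambda_i$ and vectors $f^i,u^i$, expansion gives

$$\Big\langle\sum\lambda_if^i,\sum\lambda_iu^i\Big\rangle=\Big(\sum\lambda_i\Big)\sum\lambda_i\langle f^i,u^i\rangle-\sum_{i<j}\lambda_i\lambda_j\langle f^i-f^j,u^i-u^j\rangle. \tag{5}$$

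The first lemma says that a monotone Lipschitz mapping is almost affine wherever its monotonicity inequalities are almost equalities. Its proof combines the transportation formula of Ref. 17 with an estimate for enlargements from Ref. 18.

**Lemma 2.1.** Let $\beta L\le\epsilon$ and $r\ge1$. For $u^0,\ldots,u^r\in R^n$, put $f^i=\beta F(u^i)$ and $d=\sum_{i<j}\langle f^i-f^j,u^i-u^j\rangle$. Then,

$$\|\Delta^rf^r\|\le\epsilon\|\Delta^ru^r\|+2^r\sqrt{\epsilon d}. \tag{6}$$

**Proof.** Let $\lambda$ be a probability vector, and put

$$\bar u=\sum\lambda_iu^i,\qquad \bar f=\sum\lambda_if^i,\qquad \xi=\bar f-\beta F(\bar u).$$

For any $y\in R^n$, monotonicity and (5) give

$$0\le\sum\lambda_i\langle f^i-\beta F(y),u^i-y\rangle\le\langle\bar f-\beta F(y),\bar u-y\rangle+d/4.$$

For $y=\bar u+\xi/(2\epsilon)$, the last inner product is at most $-\|\xi\|^2/(4\epsilon)$. Thus, $\|\xi\|^2\le\epsilon d$. The coefficient vector of $\Delta^r$ is $2^{r-1}$ times the difference of two probability vectors. Apply the estimate to both, and use Lipschitz continuity between the two barycenters. □

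The second lemma is a discrete Landau–Kolmogorov inequality.

**Lemma 2.2.** For integers $s,T\ge1$, there are finitely many numbers $\lambda_i\ge0$ with $\sum\lambda_i\le C_sT^{s-1}$ such that every sequence $y$ satisfies

$$\|\Delta y^k\|\le C_sT^{-1}\sup_{i\ge k-1}\|y^i\|+\sum_{i\ge0}\lambda_i\|\Delta^sy^{k+s-1+i}\|. \tag{7}$$

Here, $C_s$ depends only on $s$.

**Proof.** The case $s=1$ is trivial. Let $s\ge2$, and shift the index so that $k=1$. Let $\pi$ be the polynomial of degree less than $s$ with $\pi(j)=y^j$ for $0\le j<s$. Repeated summation gives

$$y^j-\pi(j)=\sum_{i=s}^j\binom{j-i+s-1}{s-1}\Delta^sy^i.$$

Lagrange interpolation at $0,T,\ldots,(s-1)T$ gives

$$\|\Delta y^1\|=\|\pi(1)-\pi(0)\|\le C_sT^{-1}\max_{0\le j<s}\|\pi(jT)\|.$$

The binomial coefficients involved are $O(T^{s-1})$. Hence, (7) holds with at most $sT$ weights of size $O(T^{s-2})$. □

## 3. Linear Multistep Projection Methods

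Define

$$\rho(z)=1-\sum_{j=1}^pa_jz^j=(1-z)\rho_1(z),\qquad \sigma(z)=\sum_{j=0}^pb_jz^j.$$

By (3), $\rho_1(1)=A$ and $\sigma(1)=1$. If $\beta L|b_0|<1$, then (2) determines $u^k$ uniquely by the contraction principle. With $f^k=\beta F(u^k)$, it is equivalent to

$$(\rho u)^k+(\sigma f)^k+v^k=0,\qquad v^k\in N_\Omega(u^k),\qquad k\ge p. \tag{8}$$

For $u^*\in\Omega^*$, let

$$R=\max_{0\le j<p}\|u^j-u^*\|.$$

We measure progress by the step and the residual together. For $\epsilon>0$ with $\epsilon|b_0|<1$, and for $k\ge p$, define

$$E_k(\epsilon)=\sup\frac{\|u^k-u^{k-1}\|+\|e(u^k,\beta)\|}{R}. \tag{9}$$

The supremum is over all $n,\Omega,F,\beta$ with $\beta L\le\epsilon$, all solutions $u^*$, and all starting values with $R>0$. We call the method *uniformly convergent* if $E_k(\epsilon)\to0$ for some $\epsilon>0$.

Consider the even trigonometric polynomial

$$\Phi(\omega)=\mathrm{Re}\big[\overline{\rho(e^{i\omega})}\,\sigma(e^{i\omega})\big],$$

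which has degree at most $p$ and vanishes at $0$. The two conditions are the following.

**(C1) Rotation Condition.** There are an integer $m\ge1$ and a number $\phi>0$ such that

$$\Phi(\omega)=\phi\,\omega^{2m}+O(\omega^{2m+2}),\qquad \omega\to0.$$

**(C2) Projection Condition.** There is a finite sum $W_0(z)=\sum_{j\ne0}c_j(1-z^j)$, with $c_j\ge0$ and integers $j$ of either sign, such that

$$\mathrm{Re}\big[\overline{\rho(z)}\,W_0(z)\big]\ge|1-z|^2,\qquad |z|=1.$$

In (C1), necessarily $m\le p$. Condition (C2) involves only the $a_j$ and is linear in the unknowns $c_j$. If $\mathrm{Re}\,\rho_1>0$ on the circle, it holds with $W_0$ a multiple of $1-z$. If all $a_j\ge0$ and $\gcd\{j:a_j>0\}=1$, it holds with $W_0$ a multiple of $\rho$.

## 4. Necessity of the Rotation Condition

**Theorem 4.1.** Let $\epsilon>0$ with $\epsilon|b_0|<1$. If (C1) fails, then $\inf_kE_k(\epsilon)>0$. If (C1) holds, then $E_k(\epsilon)\ge c_\epsilon k^{-1/(2m)}$ for all $k\ge p$, where $c_\epsilon>0$ depends only on $\epsilon$ and the coefficients.

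**Proof.** Identify $\Omega=R^2$ with the complex plane, and let $\beta F(u)=i\tau u$, where $0<\tau\le\epsilon$. The solution is $u^*=0$, and $\|e(u,\beta)\|=\tau|u|$.

The function

$$h(\zeta)=\rho(e^{-\zeta})/\sigma(e^{-\zeta})=A\zeta+O(\zeta^2)$$

is analytic and invertible near $0$. For small $\tau$, put $\zeta=h^{-1}(-i\tau)$. Then, $u^k=e^{k\zeta}$ satisfies (8) with $v^k=0$ and $R\le2$.

Choose a small real $\omega$ with $\mathrm{Im}\,h(i\omega)=-\tau$, so that $|\omega|\sim\tau/A$. We have

$$h(\zeta)-h(i\omega)=-\mathrm{Re}\,h(i\omega)=-\Phi(\omega)/|\sigma(e^{-i\omega})|^2.$$

Consequently,

$$\mathrm{Re}\,\zeta=-(A^{-1}+o(1))\Phi(\omega),\qquad\tau\to0. \tag{10}$$

If (C1) fails, then $\Phi\le0$ near $0$. For a fixed small $\tau$, we get $|u^k|\ge1$, and thus $E_k(\epsilon)\ge\tau/2$ for every $k$.

If (C1) holds, then $|u^k|\ge\exp(-Ck\tau^{2m})$. The choice $\tau=\tau_0k^{-1/(2m)}$, with a fixed small $\tau_0\le\epsilon$, gives the second assertion. □

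## 5. Necessity of the Projection Condition

**Theorem 5.1.** If (C2) fails, then $E_k(\epsilon)\ge1/p$ for every $k\ge p$ and every admissible $\epsilon$, whatever $\sigma$ is. The examples have $F=0$ and a polytope $\Omega$, whose dimension may depend on $k$.

**Proof.** Here $p\ge2$, since (C2) holds for $\rho=1-z$. For each integer $j$, define the Laurent polynomial $\psi_j=(1-z^j)/(1-z)$ and the continuous function

$$H_j=\mathrm{Re}(\bar\rho_1\psi_j)$$

on the circle. Since (C2) fails, the convex cone generated by the $H_j$ contains no strictly positive function. The strictly positive continuous functions form an open convex cone. By the Hahn–Banach and Riesz theorems, there is a probability measure $\nu$ on the circle with

$$\int H_j\,d\nu\le0,\qquad\text{for all integers }j. \tag{11}$$

Regard the complex space $L^2(\nu)$ as a real Hilbert space, and put $u^i=-\psi_{-i}$. Then,

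$$u^i-u^{i-j}=z^{-i}\psi_j,\qquad v^i:=\sum_ja_ju^{i-j}-u^i=-z^{-i}\rho_1.$$

Therefore, $\|u^i-u^{i-1}\|=1$, and (11) gives

$$\langle v^i,u^i-u^{i-j}\rangle=-\int H_j\,d\nu\ge0,\qquad\text{for all }i,j.$$

Fix $k$, and let $\Omega$ be the convex hull of $u^0,\ldots,u^k$ in their finite-dimensional span. For $p\le i\le k$, we have $v^i\in N_\Omega(u^i)$. Thus, $u^0,\ldots,u^k$ are the iterates of (2) for $F=0$. With $u^*=u^0$, we have $1\le R\le p$, and the assertion follows. □

The next example shows that this obstruction occurs for a classical formula and in the plane.

**Example 5.1.** The six-step backward differentiation formula (BDF6) has

$$\rho(z)=\frac{20}{49}\sum_{j=1}^6\frac{(1-z)^j}{j},\qquad\sigma=1.$$

The roots of $\rho_1$ lie outside the closed unit disk (Ref. 19), and (C1) holds by Section 7. Hence, by (10) and continuity of the other roots, the method converges for $F(u)=iu$ and $\Omega=R^2$ when $\beta$ is small.

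Keep the same $F$, but let $\Omega$ be the square with vertices $\pm1,\pm i$. The only solution is still $0$. For the periodic sequence $u^k=e^{ik\pi/2}$, we compute

$$-(\rho u)^k-\beta F(u^k)=\Big[\frac{4}{147}(22-8i)-i\beta\Big]u^k.$$

The normal cone at $u^k$ is $\{\xi u^k:|\mathrm{Im}\,\xi|\le\mathrm{Re}\,\xi\}$. Thus, (8) holds for every $0<\beta\le8/21$, and the method cycles through the four vertices. The same cycle occurs for $F=0$ with any $\sigma$.

## 6. Convergence Analysis

In this section, (C1) and (C2) hold. We put

$$r=m+1,\qquad \ell=p+1,$$

so that $r\le\ell$. We assume that $\beta L\le\epsilon\le1$ and $\epsilon|b_0|\le1/2$.

We begin with the multiplier. Positive coefficients in $W$ will allow us to use the normal cone inequalities. Positive symmetric coefficients in $S$ will allow us to use the monotonicity of $F$.

**Lemma 6.1.** There are functions

$$W=\sum_{j\ne0}w_j(1-z^j),\qquad S=\sum_{j\ne0}s_j(1-z^j),$$

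and a function $Q$ with real, absolutely summable Fourier coefficients, such that:

(i) $w_j>0$, $s_j=s_{-j}>0$, and $\sum j^2(w_j+s_j)<\infty$;

(ii) $\mathrm{Re}(\bar\rho W)\ge c|1-z|^{2r}$ on the circle;

(iii) $\bar\sigma W=S+|1-z|^{2r}Q$.

**Proof.** Fix a smooth even function $\chi_0:R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For a large integer $N$ and $|\omega|\le\pi$, put

$$\chi(\omega)=\chi_0(N\omega),\qquad \kappa_j=N^{-1}(1+|j|/N)^{-4},\qquad \Lambda=\sum_j\kappa_j(1-z^j).$$

Since $\sum\kappa_j\le2$, we have

$$\kappa_1|1-z|^2\le\Lambda\le4.$$

Moreover, $\sum_i\kappa_i\kappa_{j-i}\le64\kappa_j$, because one of $|i|$ and $|j-i|$ is at least $|j|/2$.

Let $g$ be one of $W_0$, $\sigma-1$, and $|\sigma|^2-1$. Each vanishes at $\omega=0$. Therefore, $\chi g$ is $O(N^{-1})$, its fourth derivative is $O(N^3)$, and its support has length at most $4/N$. Estimating directly, and also after four integrations by parts, we find that its $j$th Fourier coefficient is $O(N^{-1}\kappa_j)$. By the convolution estimate, the same is true of $\Lambda\chi g$. Let $C_0N^{-1}\kappa_j$ bound all these coefficients, with $C_0$ independent of $N$.

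Set $\eta=4C_0/N$, and define

$$W=(1-\chi)W_0+\eta\Lambda[1+\chi(\sigma-1)],\qquad S=\eta\Lambda[1+\chi(|\sigma|^2-1)].$$

Both functions vanish at $z=1$ and have real Fourier coefficients of order $O(j^{-4})$. In addition, $S$ is even. Thus, they have the stated form. For $N\ge2C_0$,

$$w_j\ge c_j-C_0N^{-1}\kappa_j+\eta\kappa_j/2>0,\qquad s_j\ge\eta\kappa_j/2>0.$$

This proves (i). Next,

$$\mathrm{Re}(\bar\rho W)=(1-\chi)\big[\mathrm{Re}(\bar\rho W_0)+\eta\Lambda\,\mathrm{Re}\,\rho\big]+\chi\eta\Lambda\Phi.$$

The even function $\mathrm{Re}\,\rho$ vanishes at $\omega=0$, so $|\mathrm{Re}\,\rho|\le C|1-z|^2$. For large $N$, (C2) shows that the bracket is at least $|1-z|^2/2$. Also, (C1) gives $\Phi\ge c|1-z|^{2m}$ on the support of $\chi$. Fixing such an $N$, we obtain (ii).

Finally, $\bar\sigma W=S$ for $|\omega|\le1/N$. Hence, $Q=(\bar\sigma W-S)/|1-z|^{2r}$ is twice continuously differentiable, which proves (iii). □

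We now turn to the iterates. From (3) and (8),

$$\|f^k+v^k\|\le C\max_{k-p<i\le k}\|\Delta u^i\|,\qquad k\ge p. \tag{12}$$

For $i,j\ge p$, define

$$d_{ij}=\langle f^i-f^j,u^i-u^j\rangle+\langle v^i,u^i-u^j\rangle+\langle v^j,u^j-u^i\rangle.$$

Each of the three terms is nonnegative. For $k\ge2\ell$, put

$$D_k=\sum_{k-\ell\le i<j\le k}d_{ij}+\sum_{i=k-\ell+r}^k\|\Delta^ru^i\|^2,\qquad \delta_k=\max_{k-2\ell<i\le k}\|\Delta u^i\|.$$

**Lemma 6.2.** There is $\epsilon_0>0$, depending only on the coefficients, such that, for $\epsilon\le\epsilon_0$ and $2\ell\le J\le K$,

$$\sum_{k=J}^KD_k\le C(\delta_J+\delta_K)\max_{J\le k\le K}\delta_k. \tag{13}$$

**Proof.** Let $I=J-\ell$, and denote the maximum in (13) by $\bar\delta$. Define two-sided sequences $\tilde u,\tilde f,\tilde v$ that agree with $u,f,v$ on $[I,K]$. To the left they keep their values at $I$, and to the right their values at $K$. For every $k$, we still have

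$$\tilde f^k=\beta F(\tilde u^k),\qquad\tilde v^k\in N_\Omega(\tilde u^k).$$

The defect

$$\xi=\rho\tilde u+\sigma\tilde f+\tilde v$$

vanishes for $I+p\le k\le K$. At all other indices, (12) gives $\|\xi^k\|\le C(\delta_J+\delta_K)$. For fixed $j\neq0$, at most $2|j|+p$ of those indices have $\tilde u^k\ne\tilde u^{k-j}$, and each such difference has norm at most $|j|\bar\delta$.

Write $[x,y]=\sum_k\langle x^k,y^k\rangle$. By Lemma 6.1(i),

$$|[W\tilde u,\xi]|\le C(\delta_J+\delta_K)\bar\delta. \tag{14}$$

Since $\Delta\tilde u$ has finite support, the sequences $W\tilde u$, $S\tilde u$, and $Q\Delta^r\tilde u$ are absolutely summable. We can therefore take adjoints and use Lemma 6.1(iii) to obtain

$$[W\tilde u,\xi]=[W\tilde u,\rho\tilde u]+[W\tilde u,\tilde v]+[S\tilde u,\tilde f]+[Q\Delta^r\tilde u,\Delta^r\tilde f]. \tag{15}$$

Let $\tilde d_{ij}$ be formed from the extended sequences, and introduce the finite sums

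$$H=\sum_k\|\Delta^r\tilde u^k\|^2,\qquad\Gamma=\sum_k\sum_{j=1}^\ell\tilde d_{k-j,k}.$$

Parseval's identity, applied to $\Delta\tilde u$, and Lemma 6.1(ii) show that the first term on the right of (15) is at least $cH$. The next two terms are

$$\sum_{j\ne0}w_j\sum_k\langle\tilde v^k,\tilde u^k-\tilde u^{k-j}\rangle+\sum_{j>0}s_j\sum_k\langle\tilde f^k-\tilde f^{k-j},\tilde u^k-\tilde u^{k-j}\rangle\ge c\Gamma.$$

Lemma 2.1 gives

$$\sum_k\|\Delta^r\tilde f^k\|^2\le2\epsilon^2H+C\epsilon\Gamma.$$

Thus, the last term in (15) has absolute value at most $C\sqrt\epsilon\,(H+\Gamma)$. For small $\epsilon_0$, it follows that

$$[W\tilde u,\xi]\ge c(H+\Gamma).$$

Since $\sum_{k=J}^KD_k\le C(H+\Gamma)$, inequality (14) completes the proof. □

We also need an algebraic energy identity.

**Lemma 6.3.** There are a real polynomial $Y$, with $\deg Y\le p-m$ and $Y(1)>0$, and a form

$$G_k(y)=\sum_{0\le i,j<p}G_{ij}\langle y^{k-i},y^{k-j}\rangle,$$

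such that every sequence $y$ satisfies

$$\langle(\sigma y)^k,(\rho y)^k\rangle=G_k(y)-G_{k-1}(y)+\langle\Delta^my^k,(Y\Delta^my)^k\rangle. \tag{16}$$

Moreover, with $\theta_k=\max_{k-p+1<i\le k}\|\Delta y^i\|$, taken as zero if $p=1$,

$$\big|G_k(y)-(A/2)\|y^k\|^2\big|\le C\theta_k(\|y^k\|+\theta_k). \tag{17}$$

**Proof.** By (C1), we can write $\Phi=|1-z|^{2m}\mathrm{Re}\,Y$ with $Y$ as stated. The difference of the two inner products in (16) is then a form

$$\sum_{0\le i,j\le p}g_{ij}\langle y^{k-i},y^{k-j}\rangle,\qquad\text{with }\sum g_{ij}\cos((i-j)\omega)\equiv0.$$

Its coefficients sum to zero for each value of $|i-j|$. Hence, it is a linear combination of the expressions

$$\langle y^{k-i},y^{k-j}\rangle-\langle y^{k-i-1},y^{k-j-1}\rangle,\qquad 0\le i,j<p.$$

This proves (16). Substituting the scalar sequence $y^k=k$ and comparing the terms linear in $k$, we get $\sum G_{ij}=A/2$. This implies (17). □

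We combine these lemmas in four steps. From now on, $\epsilon\le\epsilon_0$. In Steps 1 and 2, we assume that $\Omega$ is bounded, but no constant depends on its size.

**Step 1. Later Steps Are Controlled by Earlier Ones.** Since the iterates are bounded, (13) gives $\sum D_k<\infty$, and so $\Delta^ru^k\to0$. Lemma 2.2 with $s=r$ and arbitrarily large $T$ shows that $\delta_k\to0$.

Fix $J\ge2\ell$, and let $\delta^*=\sup_{k\ge J}\delta_k$. Letting $K\to\infty$ in (13), we get

$$\sum_{k\ge J}D_k\le C\delta_J\delta^*. \tag{18}$$

Apply $\Delta$ to (8), and take the inner product with $(\sigma\Delta u)^k$. The coefficients of $\sigma\Delta$ sum to zero. Thus, (5) gives

$$|\langle(\sigma\Delta u)^k,(\sigma\Delta f)^k\rangle|\le CD_k.$$

For the same reason, $\langle(\sigma\Delta u)^k,v^i\rangle$ is, for $i=k-1$ and $i=k$, a fixed linear combination of the numbers $\langle v^i,u^i-u^j\rangle$ with $k-\ell\le j\le k$. So its absolute value is also at most $CD_k$. By (16) with $y=\Delta u$,

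$$|G_k(\Delta u)-G_{k-1}(\Delta u)|\le CD_k.$$

Since $G_k(\Delta u)\to0$, (18) implies

$$|G_k(\Delta u)|\le C\delta_J\delta^*,\qquad k\ge J.$$

Next, apply Lemma 2.2 to $y=\Delta u$ with $s=m$, and use (18) to bound $\Delta^ru$. This gives

$$\|\Delta^2u^i\|\le C\delta^*/T+CT^{m-1}(\delta_J\delta^*)^{1/2},\qquad i>J-p+1.$$

Insert these two estimates into (17), and take the supremum over $k\ge J$. The earlier differences that enter $\delta^*$ are bounded by $\delta_J$. We obtain

$$(\delta^*)^2\le C\big[\delta_J\delta^*+(\delta^*)^2/T+T^{m-1}\delta_J^{1/2}(\delta^*)^{3/2}\big].$$

Fixing $T\ge2C$, we conclude that

$$\sup_{k\ge J}\delta_k\le C\delta_J,\qquad\sum_{k\ge J}D_k\le C\delta_J^2. \tag{19}$$

**Step 2. Distance to a Solution.** Since $u^*=P_\Omega[u^*-\beta F(u^*)]$ and $P_\Omega$ is nonexpansive, (2) gives $\|u^k-u^*\|\le CR$ for $k\le2\ell$. Take $J=2\ell$ in (19). Then,

$$\sup_{k\ge1}\|\Delta u^k\|\le CR,\qquad\sum_{k\ge J}D_k\le CR^2. \tag{20}$$

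For $u\in\Omega$, put

$$y^k=u^k-u,\qquad g_k(u)=\langle f^k,u^k-u\rangle.$$

By (5), by $v^k\in N_\Omega(u^k)$, and by the divisibility of $Y-Y(1)$ by $1-z$, respectively, we have

$$\langle(\sigma y)^k,(\sigma f)^k\rangle\ge\sum_jb_jg_{k-j}(u)-CD_k,$$

$$\langle(\sigma y)^k,v^k\rangle\ge\langle y^k,v^k\rangle-CD_k\ge-CD_k,$$

$$\langle\Delta^my^k,(Y\Delta^my)^k\rangle\ge c\|\Delta^mu^k\|^2-CD_k.$$

Take the inner product of (8) with $(\sigma y)^k$, use (16), and sum from $J$ to $K$. Since $\sum b_j=1$, the result is

$$G_K(y)+\sum_{k=J}^K\big[c\|\Delta^mu^k\|^2+g_k(u)\big]\le G_{J-1}(y)+CR^2+C\sum_{j=0}^{p-1}|g_{K-j}(u)-g_{J-1-j}(u)|. \tag{21}$$

For $u=u^*$ and $k\ge p$, monotonicity, (1), (12), and (20) give

$$0\le g_k(u^*)\le\langle f^k+v^k,u^k-u^*\rangle\le CR\|u^k-u^*\|. \tag{22}$$

Using (17), (20), and (22) in (21), we find

$$(A/2)\|u^K-u^*\|^2+c\sum_{k=J}^K\|\Delta^mu^k\|^2\le CR^2+CR\|u^K-u^*\|.$$

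Therefore, for a constant $C_1\ge1$,

$$\sup_k\|u^k-u^*\|\le C_1R,\qquad\sum_{k\ge m}\|\Delta^mu^k\|^2\le CR^2. \tag{23}$$

**Step 3. Unbounded Sets.** Let $\Omega$ be arbitrary. If $R=0$, the iterates are constant. Otherwise, let $\Omega'$ be the intersection of $\Omega$ with the closed ball of radius $2C_1R$ about $u^*$. The starting values lie in $\Omega'$, and $u^*$ solves $\mathrm{VI}(\Omega',F)$.

By (23), the iterates for $\Omega'$ stay in the interior of the ball, where $N_{\Omega'}=N_\Omega$. They satisfy (8) for $\Omega$, and by uniqueness they are the iterates for $\Omega$. Hence, (19)–(23) hold for every $\Omega$.

**Step 4. Rate and Convergence.** Let $K\ge4\ell$. Apply Lemma 2.2 to $u^k-u^*$ with $s=m$. Square, use the Cauchy–Schwarz inequality, and sum over $k$. By (23),

$$\frac1K\sum_{k=1}^K\|\Delta u^k\|^2\le CR^2\big(T^{-2}+T^{2m-2}/K\big).$$

Take $T=\lceil K^{1/(2m)}\rceil$. Then, some $J\in[K/2,K]$ has $\delta_J\le CRK^{-1/(2m)}$. By (19), $\delta_K$ satisfies a bound of the same form. By (4) and (12), so does $\|e(u^K,\beta)\|$. The finitely many smaller values of $K$ are covered by (20).

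In particular, every cluster point $\hat u$ of the bounded sequence $\{u^k\}$ is a solution. Since the steps tend to zero, there are blocks of $p$ consecutive iterates arbitrarily close to $\hat u$. Applying (23) with such a block as starting values shows that the whole sequence tends to $\hat u$.

We have proved the following theorem.

**Theorem 6.1.** Let (3), (C1), and (C2) hold. There are $\epsilon_0,C>0$, depending only on the coefficients, with the following property. Let $F$ be monotone and $L$-Lipschitz on $R^n$, let $u^*\in\Omega^*$, and let $\beta L\le\epsilon_0$. Then, for all starting values in $\Omega$, the iterates of (2) converge to a solution, and

$$\|u^k-u^*\|\le CR,\qquad \|u^k-u^{k-1}\|+\|e(u^k,\beta)\|\le CR\,k^{-1/(2m)},\qquad k\ge p.$$

Theorems 4.1, 5.1, and 6.1 together give the main result.

**Theorem 6.2.** A method (2) satisfying (3) is uniformly convergent if and only if (C1) and (C2) hold. In that case, for every $0<\epsilon\le\epsilon_0$,

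$$c_\epsilon\,k^{-1/(2m)}\le E_k(\epsilon)\le C\,k^{-1/(2m)},\qquad k\ge p.$$

Otherwise, $\inf_kE_k(\epsilon)>0$ for every admissible $\epsilon$.

**Corollary 6.1.** Under the assumptions of Theorem 6.1, the following statements hold.

(i) The average $\bar u^K$ of $u^{2\ell},\ldots,u^{2\ell+K-1}$ satisfies

$$\langle F(u),\bar u^K-u\rangle\le C(R+\|u-u^*\|)^2/(\beta K),\qquad\forall u\in\Omega.$$

(ii) If the error bound $\mathrm{dist}(u^k,\Omega^*)\le\mu\|e(u^k,\beta)\|$ holds at all iterates, then the convergence is R-linear.

**Proof.** For (i), use $g_k(u)\ge\beta\langle F(u),u^k-u\rangle$ in (21). The forms $G$ are bounded by $C(R+\|u-u^*\|)^2$. By (22) and (23),

$$|g_i(u)-g_j(u)|\le g_i(u^*)+g_j(u^*)+\|f^i-f^j\|\,\|u-u^*\|\le CR(R+\|u-u^*\|).$$

For (ii), let

$$R_k=\min_{u^*\in\Omega^*}\max_{0\le j<p}\|u^{k+j}-u^*\|.$$

Restarting Theorem 6.1 at $k$ gives $R_{k+K}\le C(1+\mu)K^{-1/(2m)}R_k$ for $K\ge p$. This is at most $R_k/2$ for a fixed large $K$. By (23), all iterates from $u^k$ on lie within $2C_1R_k$ of the limit. □

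**Remark 6.1.** Theorem 6.1 becomes false if $P_\Omega$ is replaced by the resolvent of an arbitrary maximal monotone operator. Suppose that $\sum jb_j\ne0$, as is the case for every Adams method of order at least two. For $z=e^{i\omega}$ with small $\omega\ne0$, put

$$\tau=\mathrm{Re}\,\rho(z)/\mathrm{Im}\,\sigma(z)=O(\omega).$$

There is a real $\alpha$ with $\rho(z)+i\tau\sigma(z)+i\alpha=0$. Hence, $u^k=e^{-ik\omega}$ is a nonconvergent solution of (8) with $f^k=i\tau u^k$ and $v^k=i\alpha u^k$. Our proof uses the one-sided normal cone inequalities, because $W$ is not symmetric.

## 7. Examples

In this section, "convergent" means uniformly convergent. Expansion at $\omega=0$ gives

$$\Phi(\omega)=\Big[\frac12\sum j^2a_j-A\sum jb_j\Big]\omega^2+O(\omega^4). \tag{24}$$

The bracket equals $-1/2$ for the explicit projection method and $1/2$ for the proximal point method.

**Example 7.1. Explicit Two-Step Methods.** Every explicit two-step method satisfying (3) has the form

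$$u^k=P_\Omega\big[u^{k-1}+\theta(u^{k-1}-u^{k-2})-\beta\{(1+\alpha)F(u^{k-1})-\alpha F(u^{k-2})\}\big],$$

with $\theta<1$. Here, $\rho_1=1-\theta z$, so (C2) holds for $|\theta|<1$. For $\theta\le-1$, it fails at $z=-1$.

The bracket in (24) is $\alpha(1-\theta)-(1+\theta)/2$. If it vanishes and $|\theta|<1$, then $\Phi=-(\alpha/2)|1-z|^4$ with $\alpha>0$, and (C1) fails. Thus, the method is convergent exactly when

$$|\theta|<1,\qquad\alpha>\frac{1+\theta}{2(1-\theta)},$$

and its rate is then $k^{-1/2}$. For $\alpha=1$, we recover the inertia threshold $1/3$ of Ref. 4. Every inertia below $1$ is admissible if $\alpha$ is large enough.

For the next two examples, put $z=e^{-i\omega}$ and $t=1-z$. Then,

$$\mathrm{Re}\,t^j\sim\begin{cases}(-1)^{j/2}\omega^j,&j\text{ even},\\ (-1)^{(j-1)/2}(j/2)\,\omega^{j+1},&j\text{ odd}.\end{cases} \tag{25}$$

**Example 7.2. Adams–Bashforth Methods.** The method of order $q$ has

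$$\rho=t,\qquad\sigma=z\sum_{j<q}\gamma_jt^j.$$

The $\gamma_j$ are positive and decreasing, and $z\sum_{j\ge0}\gamma_jt^j=t/(i\omega)$; see Ref. 19. Condition (C2) holds because $\rho_1=1$. Since $\bar tz=-t$,

$$\Phi=\mathrm{Re}\sum_{j\ge q}\gamma_jt^{j+1}.$$

By (25), the leading term is

$$(-1)^{(q+1)/2}\gamma_q\,\omega^{q+1}\quad(q\text{ odd}),\qquad (-1)^{q/2}\Big[\frac{q+1}2\gamma_q-\gamma_{q+1}\Big]\omega^{q+2}\quad(q\text{ even}).$$

Thus, the method is convergent exactly when $q\equiv0$ or $3\pmod4$, and then $m=\lceil(q+1)/2\rceil$. The same orders are known from linear stability on the imaginary axis (Ref. 20). For instance,

$$u^k=P_\Omega\Big[u^{k-1}-\frac\beta{12}\big\{23F(u^{k-1})-16F(u^{k-2})+5F(u^{k-3})\big\}\Big]$$

has exact worst-case rate $k^{-1/4}$. Together with Example 7.1, this shows that every integer $m\ge1$ occurs for an explicit method.

**Example 7.3. Backward Differentiation Formulas.** Here, $\sigma=1$, and $\rho$ is a positive multiple of $\sum_{j=1}^qt^j/j$. The full series equals $i\omega$, so $\Phi$ is a positive multiple of $-\mathrm{Re}\sum_{j>q}t^j/j$. For $q=1,\ldots,6$, the leading terms of the latter expression are

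$$\omega^2/2,\quad\omega^4/4,\quad-\omega^4/4,\quad-\omega^6/3,\quad\omega^6/6,\quad3\omega^8/8.$$

For $q=1,2$, clearly $\mathrm{Re}\,\rho_1>0$. For $q=5$, the polynomial $\rho_1$ is a positive multiple of

$$137-163z+137z^2-63z^3+12z^4.$$

With $x=\cos\omega$, its real part is

$$12+26x+178x^2-252x^3+96x^4.$$

This is positive for $x\ge0$, since $178-252x+96x^2>0$. It is positive for $x<0$, since $12+26x+178x^2>0$. Hence, (C2) holds for $q=1,2,5$. For $q=6$, it fails by Example 5.1 and Theorem 6.1.

Table 1. Worst-case behavior of projected multistep methods for small stepsizes.

| Method | Order of $E_k$, or failed condition |
|---|---|
| Explicit projection method | (C1) fails |
| Proximal point method (BDF1) | $k^{-1/2}$ |
| Forward-reflected-backward method | $k^{-1/2}$ |
| Adams–Bashforth, $q=2,5,6$ | (C1) fails |
| Adams–Bashforth, $q=3,4,7,8$ | $k^{-1/4},\ k^{-1/6},\ k^{-1/8},\ k^{-1/10}$ |
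| BDF2, BDF5 | $k^{-1/4},\ k^{-1/6}$ |
| BDF3, BDF4 | (C1) fails |
| BDF6 | (C2) fails |

A formula of order $q$ for differential equations satisfies $h(\zeta)=A\zeta+O(\zeta^{q+1})$, and hence $2m\ge q+1$. Therefore, only first-order formulas can attain the last-iterate rate $k^{-1/2}$. By Corollary 6.1, averaging gives a gap of order $O(1/k)$ for every convergent formula.

## 8. Conclusions

Convergent multistep projection methods for monotone Lipschitz variational inequalities exist, and they can be built from explicit formulas of arbitrarily high order. Within the class (2)–(3), conditions (C1) and (C2) decide uniform convergence for small stepsizes, and one Taylor expansion gives the exact last-iterate exponent. The analogy with differential equations has two limits: the projection excludes some zero-stable formulas, and higher order slows the last iterate in the worst case.

We have not determined the largest admissible value of $\beta L$. Lemma 2.1 uses values of $F$ outside $\Omega$, so the proof does not cover mappings that are monotone and Lipschitz only on $\Omega$. It also remains open whether every failure of (C2) is witnessed by a single nonconvergent sequence in finite dimension, as it is for BDF6.
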